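# Forecasting Play in Succinct Games: Treewidth and One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard classes of succinct games, both computing a correlated equilibrium and fitting utilities to observed equilibria take polynomial time. We ask whether this lets an observer predict. Having seen equilibria under some restrictions of the players' actions, can the observer name an approximate correlated equilibrium under a new restriction?

If one-way functions secure against polynomial-size circuits exist, no efficient observer can, even when every restricted game it faces has a unique Nash equilibrium. This holds for congestion games with two listed routes per driver at inverse-polynomial accuracy, and for bounded-degree polymatrix games at constant accuracy. Conversely, if such functions do not exist, forecasting is possible in every efficiently samplable environment, for infinitely many input sizes.

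For graphical games with bounded degree and boundedly many actions, we give a forecaster that never errs, abstains polynomially often, and runs in time exponential only in the treewidth. Unless NP ⊆ P/poly, and for large enough constant bounds on degree and actions, bounded treewidth is exactly what makes a minor-closed class of graphs efficiently forecastable.

## 1 Introduction

An analyst usually estimates a game in order to say what will happen in a situation that has not yet been observed. A traffic planner, for example, has seen how drivers settle under some road closures and wants to know how they will settle under the next.

Kuleshov and Schrijvers [22] showed that the estimation step is tractable. In graphical, polymatrix, congestion and other succinct games, a small linear program finds utilities consistent with any observed correlated equilibria. They named forecasting from such utilities as the more ambitious goal, and left it open. Since correlated equilibria of these games can also be computed in polynomial time [26], the obvious method is to fit a game and then solve it.

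That method can fail, because the fitted game may have equilibria that the true game lacks. One might blame the choice of estimate, a shortage of data, or the true game having several Nash equilibria. We show that a computational obstacle remains when all three are set aside, and we determine when it can be overcome.

### 1.1 Our Contributions

A forecast counts as correct if it is *any* ε-correlated equilibrium of the true restricted game. The forecaster may use any method, and need not estimate utilities at all. We prove three main results.

- **Forecasting is hard even with a unique Nash equilibrium.** If one-way functions exist, no efficient forecaster works for congestion games at inverse-polynomial accuracy, or for bounded-degree polymatrix games at constant accuracy. This holds even if each day's game has a single Nash equilibrium, which is pure and strict. In our congestion games the drivers themselves reach it within polynomially many improving moves (Section 5).
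- **In graphical games, the boundary is treewidth.** With bounded degree and boundedly many actions, forecasting takes time $2^{O(w)}\mathrm{poly}(n/\varepsilon)$ on graphs of treewidth $w$ (Section 4). Unless NP ⊆ P/poly, 64 actions make it intractable on *every* bounded-degree family of graphs with treewidth $n^{\Omega(1)}$. This gives a dichotomy for minor-closed classes (Section 5).
- **The cryptographic assumption is necessary.** Efficiently samplable environments that cannot be forecast exist if and only if one-way functions exist (Section 6).

The main construction is a game that computes only when it is out of equilibrium. Some players hold a candidate solution to a search problem, and others check it. If the check fails, an alarm starts a further group of players, who use a secret stored in their utilities to compute the solution and correct the candidate. The alarm then stops and this group falls idle. The equilibrium displays the solution but no trace of how it was found.

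The results have limits. The hard games are engineered, so they do not show that typical instances are hard. Drivers choose among listed routes, as in [22], and not among all paths of a network. Uniqueness refers to Nash equilibria, and the hard games may have other correlated equilibria.

### 1.2 Related Work

**Inverse Game Theory.** The hardness result of [22] concerns fitting an unknown structure. Here the structure is known and fitting is easy. Recent work estimates the set of consistent payoffs [4] and designs convex losses for imperfect observations [11]. Peysakhovich, Kroer and Lerer [28] show that computing extremal counterfactual predictions is NP-hard. Our forecaster only has to produce one valid prediction.

The closest positive result is due to Alanqary et al. [1]. Their moderator achieves logarithmic regret in polynomial time in linear succinct games, by observing how players deviate from its recommendations. Our lower bounds show what is lost when only equilibria are observed.

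**Learning Theory.** Joshi et al. [20] learn to give correct answers from demonstrations, with sample complexity logarithmic in the number of candidate reward functions. Their guarantee is statistical, while our lower bounds are computational. Abstaining learners of the kind used in Section 4 are studied in [23].

Cryptographic hardness of learning goes back to [21]. The use of signatures is due to Angluin and Kharitonov [2], and Jimenez, Kozachinskiy and Opazo [19] recently applied it to generation from positive examples. Using a training set as circuit advice appears in [30]. Section 6 adapts the extrapolation method of [17, 25]. Games add two difficulties: a correlated equilibrium always exists and is easy to find from the utilities, and uniqueness requires ruling out all mixed Nash equilibria.

**Theoretical Computer Science.** Players simulate circuits in [8], and clauses become congestion resources in [10]. Optimizing over correlated equilibria is tractable at bounded treewidth and NP-hard in general [26]. Our results show that forecasting behaves like this optimization problem. Proving dichotomies through grid minors follows Grohe [14].

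## 2 Preliminaries

A game has players $1,\dots,n$, action sets $A_i$, and utilities $u_i$ on the joint actions. A distribution $p$ is an *ε-correlated equilibrium* (ε-CE) if for every player $i$ and every map $\sigma:A_i\to A_i$,

$$\mathbb E_{a\sim p}\big[u_i(\sigma(a_i),a_{-i})-u_i(a)\big]\le\varepsilon. \tag{1}$$

A correlated equilibrium is a 0-CE, and a Nash equilibrium is a correlated equilibrium that is a product distribution. A pure Nash equilibrium is *strict* if every unilateral change of action loses utility. As in [22], distributions are written as polynomial mixtures of product distributions (PMPs).

We use three classes of linear succinct games.

- In a *graphical game* on a graph $H$, the utility $u_i\in[0,1]$ depends only on the actions in the closed neighborhood $N[i]$.
- A *polymatrix game* is a graphical game in which $u_i$ is a sum of terms, each involving $i$ and at most one neighbor.
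- In a *congestion game*, an action is a set of roads. Each road has a nondecreasing delay function of its number of users, and a player pays the sum of the delays on her roads. Here ε is measured in units of delay.

The *structure* of a game consists of its action sets and its graph or roads. The utility tables or delays are its *parameters*.

Our lower bounds apply to randomized polynomial-size circuits, and one-way functions are assumed secure against such circuits. One-way functions yield pseudorandom functions, and hence private-key encryption secure against chosen-plaintext attack [13, 16]. They also yield signatures with deterministic signing that are existentially unforgeable under chosen-message attack [12, 29]. We take both schemes to be perfectly correct, as the standard constructions are.

## 3 The Forecasting Problem

As in [22], the parameters are fixed while the available actions vary from day to day.

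**Definition 3.1** (Forecast problem). *The forecaster is given the structure of a game and an accuracy ε. On each day $t$:*

1. *A* closure pattern *is announced. It consists of nonempty sets $A_{it}\subseteq A_i$ of available actions.*
2. *The forecaster outputs a PMP over the available joint actions, or abstains.*
3. *The forecaster is shown a correlated equilibrium $p_t$ of the restricted game.*

*The forecast is* correct *if it is an ε-CE of the restricted game under the true parameters. An abstention is not correct.*

Naming the equilibrium that is actually played is one way to be correct, so lower bounds for this problem also apply to that harder task.

**Definition 3.2.** *A class of games is* efficiently forecastable *if some forecaster runs in time polynomial in the game size, $1/\varepsilon$ and the length of the history, and on every sequence of days is not correct on at most polynomially many days in expectation. The latter polynomial depends only on the game size and $1/\varepsilon$.*

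*A class* defeats *polynomial-size forecasters if the following holds for every such forecaster and all polynomials $T$ and $1/\delta$ in the game size. For infinitely many sizes, there is a distribution over parameters and sequences of $T$ days under which each day's forecast is correct with probability less than δ.*

A class that defeats polynomial-size forecasters is not efficiently forecastable.

## 4 Forecasting in Graphical Games

In this section the degree is at most Δ and each player has at most $q$ actions, where Δ and $q$ are constants. Each utility table then has at most $D=q^{\Delta+1}$ entries. Polynomial running times include the bit length of the observations.

### 4.1 General Graphs

The forecaster keeps a polytope of consistent utilities for each player. It predicts only when its prediction is valid for all of them.

**Lemma 4.1.** *Suppose an oracle maximizes any given sum $\sum_i f_i(a_{N[i]})$ over the available joint actions. Then there is a polynomial-time forecaster using this oracle that is correct whenever it does not abstain, and abstains at most $n2^q(1+2/\varepsilon)^D$ times.*

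*Proof.* Maintain a polytope $\mathcal V_i$ of utility tables for player $i$, initially the unit cube. The left side of (1) depends only on the table $v$, the map σ, and the marginal μ of $p$ on $N[i]$. Write it as $g(\mu,v,\sigma)$. It is linear in each of μ and $v$, and is 1-Lipschitz in μ for the $\ell_1$ norm.

Call $p$ *ε-safe for $i$* if $g(\mu,v,\sigma)\le\varepsilon$ for all $v\in\mathcal V_i$ and all $\sigma:A_{it}\to A_{it}$. If some $p$ is ε-safe for every player, output one. Otherwise abstain.

After an abstention, the observed $p_t$ is not ε-safe for some player $i$. Let $\mu_t$ be its marginal on $N[i]$. Record $(i,A_{it},\mu_t)$, and add to $\mathcal V_i$ the constraints $g(\mu_t,v,\sigma)\le0$ for all $\sigma:A_{it}\to A_{it}$. The true table always remains in $\mathcal V_i$, so every forecast that is made is correct.

Consider two records from days $s<t$ with the same player and the same available set. Some $v$ and σ satisfy $g(\mu_t,v,\sigma)>\varepsilon$ and $g(\mu_s,v,\sigma)\le0$. Hence $\|\mu_t-\mu_s\|_1>\varepsilon$. By comparing volumes, the unit $\ell_1$ ball in $\mathbb R^D$ contains at most $(1+2/\varepsilon)^D$ points that are pairwise this far apart. This bounds the number of abstentions.

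It remains to find a safe $p$. Each $\mathcal V_i$ has constant dimension, so we can list its vertices and express safety by polynomially many linear inequalities in the marginals. The achievable vectors of marginals form a polytope whose vertices come from joint actions, and the oracle optimizes linear functions over it. By the equivalence of optimization and separation, we can decide in polynomial time whether this polytope contains a safe point. We can also write such a point as a mixture of polynomially many vertices [15, Theorems 6.4.9 and 6.5.11]. □

In particular, with unlimited computation, polynomially many observations suffice on every bounded-degree graph.

### 4.2 Tractable Cases

**Theorem 4.2.** *For graphical games with bounded degree and boundedly many actions, there are forecasters that are correct whenever they do not abstain, abstain $\mathrm{poly}(n/\varepsilon)$ times, and use the following resources per day:*

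*(a) time $2^{O(w)}\mathrm{poly}(n/\varepsilon)$, on graphs of treewidth $w$;*

*(b) time $2^{O(1/\varepsilon)}\mathrm{poly}(n)$, on planar graphs;*

*(c) circuits of size $\mathrm{poly}(n/\varepsilon)$, on all graphs, if NP ⊆ P/poly.*

*Proof.* (a) Compute a tree decomposition of width $O(w)$ [6], and replace each vertex in each bag by its closed neighborhood. The result is a tree decomposition of width $O(w)$ in which every $N[i]$ lies in a bag. Dynamic programming now implements the oracle.

(b) We use Baker's layering [3]. Let $k=\lceil6/\varepsilon\rceil$, and let $X_r$ be the union of the breadth-first layers congruent to $r$ modulo $k$. Then $H-X_r$ has treewidth $O(k)$. For each $r$, use (a) to look for a distribution that is $(\varepsilon/2)$-safe for all players whose closed neighborhoods avoid $X_r$.

If all $k$ searches succeed, output the uniform mixture of the results. Each player is left out of at most three searches, so her gain in (1) is at most $\varepsilon/2+3/k\le\varepsilon$. If a search fails, abstain. Then $p_t$ is not $(\varepsilon/2)$-safe for some player, and the counting argument of Lemma 4.1 applies.

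(c) The oracle can be implemented with polynomially many NP queries. □

A strong form of uniqueness also helps, on every graph.

**Proposition 4.3.** *If each day's game is solvable by iterated strict dominance, then a polynomial-time forecaster names the equilibrium exactly on all but $n2^qD$ days.*

*Proof.* Each observed equilibrium is a joint action $a$. Record $(i,A_{it},a_{N[i]})$ for every $i$.

On a new day, start with $B_i=A_{it}$. Repeatedly delete an action $b\in B_i$ if no record for $(i,A_{it})$ has $a_i=b$ and $a_j\in B_j$ for all neighbors $j$. If some $B_i$ becomes empty, abstain.

Otherwise every remaining action is a best response to some remaining actions of the others. All remaining actions therefore survive iterated strict dominance, so they form the equilibrium. If all $n$ records of the equilibrium were already present, none of its actions is deleted. Thus every abstention adds a new record, and there are at most $n2^qD$ possible records. □

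The next section shows that uniqueness of the Nash equilibrium is not enough.

## 5 Hardness of Forecasting

We first give a condition under which forecasting is hard. We then verify it for three classes of games.

### 5.1 General Succinct Games

Let $V(x,z)$ be a Boolean circuit, and call $z$ a *witness* for $x$ if $V(x,z)=1$. Let $S(k,x)$ be a circuit that proposes a witness using a key $k$.

**Property 1** (Concealment). *For all $V$, $S$ and $\kappa\in\mathbb N$, the class contains games $\Gamma_{k,\theta}$ of size polynomial in $|V|$, $|S|$ and κ. They are indexed by keys $k$ and by bit strings θ of a fixed length, and they all have the same structure. Each $x$ determines a closure pattern, and the restricted games $\Gamma_{k,\theta}(x)$ satisfy the following.*

1. *Each witness $z$ for $x$ determines a joint action $a(x,z)$ that is a strict Nash equilibrium of $\Gamma_{k,\theta}(x)$ for all $k$ and θ.*
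2. *If $S(k,x)$ is the only witness for $x$, then $a(x,S(k,x))$ is the only Nash equilibrium, pure or mixed.*
3. *There is a decoding map on joint actions with the following property. For every $x$ and every distribution $p$ on the available joint actions, either a sample from $p$ decodes to a witness for $x$ with probability at least $1/2$, or, for every $k$, the distribution $p$ is an ε-CE of $\Gamma_{k,\theta}(x)$ for at most a $2^{-\kappa}$ fraction of the strings θ.*

*The closure pattern, $a(x,z)$ and the decoding map are computed by polynomial-size circuits that do not depend on $k$ or θ.*

**Lemma 5.1.** *Suppose a class has Property 1 at accuracy ε. Then the following hold at that accuracy.*

*(a) Unless NP ⊆ P/poly, the class defeats polynomial-size forecasters, even if every observed equilibrium is pure and strict.*

*(b) If one-way functions exist, the same holds even if every day's game has a unique Nash equilibrium.*

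*(c) If one-way functions exist, there is a distribution over games in the class, with $2^\kappa$ designated closure patterns and one selected equilibrium for each, with the following property. A polynomial-size forecaster that adaptively chooses designated patterns, and sees their equilibria, has negligible probability of giving a correct forecast for a designated pattern that it has not seen, even one of its own choice.*

*Proof.* In all three parts θ is uniform and the forecaster sees only equilibria of the form $a(x,z)$. Its view is therefore independent of θ. By part 3 of Property 1, if its forecast is correct with probability δ, then decoding one sample of the forecast gives a witness with probability at least $(\delta-2^{-\kappa})/2$.

(a) Let $x$ encode a formula of size κ. Let $V$ check that $z$ is a satisfying assignment padded with zeros, and let $S$ be constant. Fix a forecaster and polynomials $T$ and $1/\delta$.

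Build a sequence of days greedily. Given the days so far, look for a satisfiable $x$ on which the next forecast is correct with probability less than δ. If there is one, append it, with observation $a(x,z)$ for some witness $z$.

If this process reaches $T$ days for infinitely many κ, we are done. Otherwise, for all large κ, it stops at a history after which the forecaster succeeds on every satisfiable $x$ with probability at least δ. Hardwire that history. We obtain a randomized polynomial-size circuit that satisfies every satisfiable formula with probability at least $\delta/4$. Repeating it and fixing its randomness gives NP ⊆ P/poly.

(b) Let $x=(\psi,c)$, where ψ is a formula and $c$ is a ciphertext. The circuit $V$ checks $z$ against ψ as before and ignores $c$. Let $S(k,x)=\mathrm{Dec}_k(c)$, with $k$ a random key. On each day, ψ has exactly one witness $z$, and $c$ is a fresh encryption of $z$. By part 2 of Property 1, each day's game has a unique Nash equilibrium.

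Choose the formulas greedily as in (a), taking probabilities also over the key and the encryptions. Suppose the process stops early for all large κ. Then for every uniquely satisfiable ψ, we obtain its witness $z$ with probability at least $\delta/4$ by presenting $(\psi,\mathrm{Enc}_k(z))$ after the history.

This experiment uses $k$ only to encrypt fixed strings, and its success can be checked efficiently. By chosen-plaintext security, replacing the last ciphertext by $\mathrm{Enc}_k(0)$ changes the success probability negligibly. The bound is uniform in ψ, because the worst pair $(\psi,z)$ can be hardwired into a distinguisher.

The modified experiment needs only ψ and the hardwired history, since it can draw its own key. It therefore solves uniquely satisfiable formulas with polynomial-size circuits. Valiant and Vazirani [31] give a randomized reduction that maps any satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability, and keeps unsatisfiable formulas unsatisfiable. Hence NP ⊆ P/poly, which contradicts the existence of one-way functions.

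(c) Generate keys for a signature scheme on messages $x\in\{0,1\}^\kappa$. Let $V$ verify under the public key, and let $S(k,x)$ sign. Select the equilibrium $a(x,S(k,x))$. A forger can simulate every observation with one signing query. A witness for an unseen pattern is a forgery. □

Some schemes give every message exactly one valid signature, for instance that of [24] under a Diffie–Hellman-type assumption. With such a scheme, all $2^\kappa$ games in (c) have a unique Nash equilibrium.

### 5.2 Concealment in Popular Succinct Games

Below, a bit is *surely* $b$ if it equals $b$ with probability one.

**Congestion Games.** We first specify a function Φ of Boolean variables, and then realize it as the potential of a congestion game.

Convert $V$ into a CNF formula with $m$ clauses of at most three literals, in variables $(x,y)$. Here $y$ consists of $z$, a second copy of $z$, and the values of the gates of $V$. Let $U(x,y)$ count the violated clauses. For fixed $x$, the solutions $y$ of $U=0$ correspond bijectively to witnesses. Flipping any one bit of a solution violates a clause.

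Let $y^*$ be the string obtained in this way from $z=S(k,x)$. Fix a straight-line program with steps $s_1,\dots,s_G$ that computes $y^*$. Its first steps are constants equal to the bits of $k$. Every other step is a function of at most two earlier steps or bits of $x$. Let step $o(j)$ compute $y_j^*$.

The variables of Φ are $x$, $y$, the steps $s_1,\dots,s_G$, *enabling bits* $e_0,\dots,e_G$, and *leak bits* $\ell_1,\dots,\ell_\kappa$. The bit $e_0$ is the alarm. Let $b_g\in\{0,1\}$ indicate that $s_g$ differs from the value its instruction gives on the current variables. Put

$$K=(m+1)|y|+3G+1,\qquad \lambda_g=3K(G+1-g),$$

and define, for $g=G,\dots,1$,

$$R_G=(m+1)\sum_j\mathbf 1[y_j\ne s_{o(j)}],\qquad R_{g-1}=(\lambda_g+K)\,b_g+\lambda_g(1-b_g)(1-e_g)+e_gR_g .$$

Always $R_0\le G(\lambda_1+K)+K$. Let $B=G(\lambda_1+K)+2K+10\kappa$ and $W=10(m+1)B$. For $\theta\in\{0,1\}^\kappa$, define

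$$\Phi=\big(1+W(1-e_0)\big)U+e_0\Big(R_0+10\sum_j\theta_j(1-\ell_j)\Big)+\sum_{g=1}^G s_g+K\sum_{g=0}^G e_g+\sum_j\ell_j .$$

Unrolling the recursion writes Φ as a sum of polynomially many conjunctions of literals, with nonnegative, polynomially bounded integer weights. Allowing zero weights, the list of conjunctions does not depend on $k$ or θ.

Create one driver for each variable, with one route for each of its two literals. Create one road for each conjunction, lying on the routes of the literals in it. If the conjunction has $r$ literals, the road's delay equals its weight at $r$ or more users, and is zero at fewer. A driver who switches routes then changes her cost by exactly the change in Φ.

To make the routes into paths, order the roads and join consecutive roads of each route by private roads of delay zero. The closure pattern for $x$ closes a private road on one route of each $x$-driver, which fixes her variable.

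**Lemma 5.2.** *Congestion games with two listed routes per driver and polynomially bounded integer delays have Property 1 with $\varepsilon=1/10$.*

*Proof.* **Part 1.** Let $a(x,z)$ set $y$ to the solution corresponding to $z$, and set all $s_g$, $e_g$ and $\ell_j$ to zero. Then $\Phi=0$. Flipping any variable outside $x$ makes Φ positive.

**Part 2.** Suppose $y^*$ is the only solution, and fix a Nash equilibrium, so that all variables are independent. Write

$$\tau_g=\Pr[e_g=1],\quad \pi_g=\tau_0\cdots\tau_{g-1},\quad \beta_g=\Pr[b_g=0],\quad r_g=\mathbb E R_g .$$

For $g\ge1$, the variables $s_g$ and $e_g$ occur in Φ only in their own linear terms and in $e_0\cdots e_{g-1}R_{g-1}$. Also, $R_g$ does not involve $e_0,\dots,e_g$.

*Step 1: the enabling bits.* For $g\ge1$, switching $e_g$ from 0 to 1 changes $\mathbb E\Phi$ by

$$K+\pi_g(r_g-\lambda_g\beta_g). \tag{2}$$

If $\tau_g>0$, this change is at most zero. Hence

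$$\tau_g>0\quad\Longrightarrow\quad \pi_g\ge K/\lambda_g\ \text{ and }\ r_g<\lambda_g\beta_g. \tag{3}$$

Whether or not $\tau_g>0$, it follows that

$$r_{g-1}=(\lambda_g+K)(1-\beta_g)+\lambda_g\beta_g(1-\tau_g)+\tau_gr_g\le\lambda_g+K .$$

Together with $r_G<K$ and $\lambda_g-\lambda_{g+1}=3K$, this gives

$$r_g\le\lambda_g-2K\qquad(1\le g\le G). \tag{4}$$

*Step 2: the program.* Call a step *right* if it has the value it takes in the true run of the program. Suppose that $s_1,\dots,s_{g-1}$ are surely right and that $\pi_g\ge K/\lambda_g$. Then $\beta_g$ is the probability that $s_g$ is right.

If $\tau_g>0$, then (3) gives $\beta_g>0$. Since $R_g\ge0$, it also gives $\mathbb E[R_g\mid s_g\text{ right}]\le r_g/\beta_g<\lambda_g$. So in all cases, switching $s_g$ from wrong to right changes $\mathbb E\Phi$ by at most

$$1+\pi_g\big(\lambda_g(1-\tau_g)+\tau_g\lambda_g-(\lambda_g+K)\big)\le1-K^2/\lambda_g<0,$$

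where we used $\lambda_g\le3KG<K^2$. Thus $s_g$ is surely right. Induction on $g$ now gives two facts.

- If $\pi_{G+1}>0$, then every step is surely right. Indeed, (3) applies at each $g$.
- If $\tau_0=1$, then $\pi_{G+1}=1$. Indeed, if $\pi_g=1$ and the earlier steps are surely right, then $s_g$ is surely right. By (4), the change (2) is then at most $-K$, so $\tau_g=1$.

*Step 3: the candidate solution.* Let $d_j$ be the expected increase in $U$ when $y_j$ is switched from $y_j^*$ to the other value. By the first fact, this switch changes $\mathbb E\Phi$ by

$$\big(1+W(1-\tau_0)\big)d_j+(m+1)\pi_{G+1}. \tag{5}$$

Suppose $\tau_0=1$. Then $\pi_{G+1}=1$ and $d_j\ge-m$, so (5) is positive. Hence $y=y^*$ and $U=0$ surely. But then $e_0=0$ is strictly better than $e_0=1$, a contradiction.

So $\tau_0<1$, and $e_0=0$ is a best response. This requires $W\,\mathbb EU\le B$. Since $y^*$ is the only solution,

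$$\Pr[y\ne y^*]\le\mathbb EU\le\frac1{10(m+1)} .$$

When the other bits of $y$ agree with $y^*$, the switch increases $U$ by at least 1. Otherwise it decreases $U$ by at most $m$. Therefore $d_j\ge9/10$, and (5) is again positive.

Thus $y=y^*$ and $U=0$ surely, which forces $e_0=0$. All remaining variables then affect Φ only through their positive linear terms, so they are zero.

**Part 3.** Decode a joint action by reading $z$ from $y$. If $\Pr_p[U=0]\ge1/2$, we are done. Suppose not, and let $p$ be a $1/10$-CE for some $k$ and θ.

The deviation "always play $e_0=1$" gains at least $W\Pr[e_0=0,\,U\ge1]-B$. Hence $\Pr[e_0=0,\,U\ge1]<0.1$, and so $\Pr[e_0=1]>0.4$.

If $\theta_j=0$, the deviation to $\ell_j=0$ shows that $\Pr[\ell_j=1]\le0.1$. If $\theta_j=1$, the deviation to $\ell_j=1$ gains at least $10\Pr[e_0=1,\,\ell_j=0]-1$, so $\Pr[\ell_j=1]>0.4-0.11=0.29$. Thus $p$ determines θ. □

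At $a(x,z)$ every driver has delay zero. The observed equilibrium is therefore socially optimal, and reporting the experienced delays would tell the forecaster nothing. Moreover, Φ is a polynomially bounded integer. So when the Nash equilibrium is unique, every maximal sequence of improving moves reaches it in polynomially many steps.

**Graphical Games.** We first build a network of binary *agents*, and then place it on a given graph.

An agent $u$ with bit $a_u$ receives $a_uI_u$. Its *incentive* $I_u$ depends on at most three other agents, called its parents. A *gate* for a Boolean function φ of its parents has incentive $\varphi-1/M$, where $M\ge3$ is chosen later. A *literal gate* is a gate for the bit of its single parent or for the negation of that bit. The network has five parts.

- *Inputs* $x_j$ have incentive zero and are fixed by the closure pattern.
- The *checker* computes the alarm $\alpha=1-V(x,z)$. It is a monotone circuit of AND, OR and copy gates, on top of literal gates for the $x_j$ and $z_j$.
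- The *solver* computes $o_{j,b}=\alpha\wedge[S(k,x)_j=b]$ for $b\in\{0,1\}$. To build it, write these outputs without α as a constant-free monotone circuit in the literals of $x$ and $k$. Then replace each literal by its AND with α. For a literal of $k$, this is a gate with parent α that either copies α or has $\varphi\equiv0$. Only these gates depend on $k$.
- Each *register* $z_j$ has an *echo* $h_j$ with incentive $z_j-\frac12$. The register's incentive is $(h_j-\frac12)+(o_{j,1}-o_{j,0})$.
- *Leaks* $\ell_1,\dots,\ell_\kappa$ have incentives $\theta_j\alpha-\frac1{10}$.

We insert copy gates so that every agent is a parent of at most three others.

We also allow arcs to be subdivided. On the loop between $z_j$ and $h_j$, each new agent is an echo of its predecessor. On an arc entering a literal gate, the first new agent computes the literal, and the later agents, including the old gate, copy it. On all other arcs the new agents are copy gates.

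Finally, one player may *host* several agents, provided none of them is a parent of another. She chooses all their bits and receives the sum of their payoffs.

**Lemma 5.3.** *Every such network, with any subdivision and hosting, satisfies parts 1 and 2 of Property 1.*

*Proof.* **Part 1.** Let $a(x,z)$ set the registers and echoes according to $z$, the gates to their circuit values, and the leaks to zero. Since $\alpha=0$, all solver gates are zero whatever $k$ is. Every agent other than an input has a nonzero incentive whose sign agrees with its bit.

**Part 2.** Let $z^*=S(k,x)$ be the only witness, and fix a Nash equilibrium. A player's payoff is additive over her agents, and their incentives do not depend on her own action. So an agent other than an input is surely 1 if its expected incentive is positive, and surely 0 if it is negative. We use only two consequences for gates.

- (i) If the parents that are surely fixed determine the value of φ, the gate surely takes that value.
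- (ii) A literal gate is surely 1 if its literal holds with probability at least $1/2$.

Let $\bar z$ be any string with $\Pr[z_j=\bar z_j]\ge1/2$ for all $j$. By (i), (ii) and monotonicity, every checker gate that is true on $(x,\bar z)$ is surely 1.

Suppose $V(x,\bar z)=0$. Then α is surely 1, so surely $o_{j,b}=[z_j^*=b]$. This term outweighs the echo in the register's incentive, so $z=z^*$ surely. That forces $\bar z=z^*$, a contradiction.

Hence $z^*$ is the only possible $\bar z$, which means $\Pr[z_j=z_j^*]>1/2$ for all $j$. The echoes are then surely equal to $z_j^*$. By (i) and induction, a solver gate that is false when $\alpha=1$ is surely 0, however α is played. In particular $o_{j,1-z_j^*}$ is surely 0.

Each register therefore strictly prefers $z_j^*$, so $z=z^*$ surely. By (i), all gates take their circuit values. The leaks are then zero. □

**Lemma 5.4.** *Fix $\beta>0$. For all large $n$, let $H_n$ be a graph of bounded degree with at most $n$ vertices and treewidth at least $n^\beta$. Then graphical games on the graphs $H_n$ with at most 64 actions per player have Property 1 with $\varepsilon=1/(3000n)$.*

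*Proof.* Number the agents of the network $1,\dots,L$. Every graph of treewidth $w$ has a square grid minor of side $\Omega(w^{1/10})$ [7]. So for some $n$ polynomial in $L$, the graph $H_n$ has an $L\times L$ grid minor. Let $B_{ij}$ be its disjoint connected branch sets.

Place agent $i$ at a vertex of $B_{ii}$. Route each arc $i\to j$ along a simple path within the branch sets of row $i$ and column $j$. Subdivide the arc with one new agent at each interior vertex of the path.

A vertex in $B_{ij}$ lies only on paths of arcs that leave $i$ or enter $j$. It therefore hosts at most six agents, and has at most 64 actions. Each agent's parents are at adjacent vertices, so this is a valid hosting and defines a graphical game on $H_n$. Vertices with no agent have a single action.

Set $M=120n$. Payoffs lie in $[-9,9]$, and we rescale them to $[0,1]$. Lemma 5.3 gives parts 1 and 2.

For part 3, decode by reading the registers. Suppose $p$ is an ε-CE under which they hold a witness with probability less than $1/2$. Setting one agent's bit to a constant is a deviation of its host, so it gains at most $18\varepsilon$ before rescaling. For a gate $u$, this gives

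$$\Pr[a_u=0,\ \varphi=1]\le 1/M+18\varepsilon .$$

There are at most $6n$ gates. So with probability at least $0.9$, every gate is at least φ of its parents. On that event, monotonicity shows that $V(x,z)=0$ forces α and all its copies to equal 1. The parent of each leak is therefore 1 with probability more than $0.4$.

If $\theta_j=0$, the deviation to $\ell_j=0$ gives $\Pr[\ell_j=1]\le180\varepsilon\le0.06$. If $\theta_j=1$, the deviation to $\ell_j=1$ gives $\Pr[\ell_j=1]\ge0.4-0.1-18\varepsilon>0.29$. Thus $p$ determines θ. □

**Polymatrix Games.** To reach constant accuracy, we replace the long-range signal to the leaks by local tests.

**Lemma 5.5.** *There is a constant $\varepsilon>0$ for which polymatrix games with bounded degree and at most 14 actions per player have Property 1.*

*Proof.* Pad $x$ and $z$ to equal length, with $V$ requiring the padding to be zero. Let $E$ be a binary code that can be efficiently encoded, and efficiently decoded from a constant fraction $\rho$ of errors.

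Apply a PCP of proximity [5, 9] to the circuit that accepts exactly the pairs $(E(x),E(z))$ with $V(x,z)=1$. This gives a polynomial-size 3-CNF formula in variables $(X,Z,\Pi)$ with two properties.

- Each accepted pair has a satisfying proof Π that is computable in polynomial time.
- If an assignment violates less than a certain constant fraction of the clauses, then $(X,Z)$ differs from an accepted pair in at most $\rho|Z|$ positions.

Next apply the expander replacement of [27]. It splits each variable into copies that occur a bounded number of times, and it multiplies the number of clauses by at most a constant. Taking majority values of the copies does not increase the number of violated clauses.

We obtain a formula with $m$ clauses and a constant $\gamma\in(0,1)$ with the following guarantee. Suppose the copies of $X$ are fixed to $E(x)$, and an assignment violates fewer than $\gamma m$ clauses. Then taking majorities and decoding $Z$ gives a witness for $x$. This is our decoding map. By repeating clauses before the replacement, we may assume $m\ge4\kappa/\gamma$.

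Let $x'$ list the copies of $X$, and let $z'$ list all other variables. Define $V'(x',z')$ to accept exactly the honest assignments, meaning those produced by the procedure above from a pair with $V(x,z)=1$. It does so by decoding, re-encoding and comparing. Let $S'$ decode $x$, compute $S(k,x)$, and output its honest assignment. If $x$ has a unique witness under $V$, its encoding has a unique witness under $V'$.

Build the network for $(V',S')$, with one player per agent and no leaks. Make its incentives affine: use $a+b-\frac32$ for AND gates, $a+b-\frac12$ for OR gates, and $\varphi-\frac13$ for gates with one parent. Facts (i) and (ii) still hold, so Lemma 5.3 applies, and the game is polymatrix.

Now add one player for each clause $c$, with a hidden bit $\theta_c$. She chooses a satisfying assignment of the clause's variables and a flag $f\in\{0,1\}$. Let $d$ be the number of those variables on which she disagrees with the network. Her payoff is

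$$-2d+f\,(\theta_c\,d-\gamma/16).$$

This is a sum of pairwise terms, and the degree stays bounded. No other payoff depends on her action. Against an honest assignment, her unique best response is to copy it and choose $f=0$. So parts 1 and 2 hold.

Shift all payoffs and divide them by 7, so that they lie in $[0,1]$. Put $\eta=\gamma^2/256$ and $\varepsilon=\eta/7$.

For part 3, let $\nu_c$ be the probability under $p$ that the network's variables violate clause $c$. If the average of the $\nu_c$ is at most $\gamma/2$, then by Markov's inequality a sample decodes to a witness with probability at least $1/2$.

Otherwise at least $\gamma m/4\ge\kappa$ clauses have $\nu_c\ge\gamma/4$. Consider such a clause, and suppose $p$ is an ε-CE.

- If $\theta_c=0$, the deviation that clears the flag gives $\Pr[f=1]\le16\eta/\gamma=\gamma/16$.
- If $\theta_c=1$, the deviation that sets the flag gains at least $\Pr[f=0,\ c\text{ violated}]-\gamma/16$. Hence $\Pr[f=1]\ge\gamma/4-\gamma/16-\eta>\gamma/16$.

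So $p$ determines at least κ bits of θ. □

Combining these lemmas gives the main lower bound.

**Theorem 5.6.** *The three conclusions of Lemma 5.1 hold for each of the following classes:*

- *congestion games with two listed routes per driver and polynomially bounded integer delays, with $\varepsilon=1/10$ in units of delay;*
- *graphical games with at most 64 actions on any family $H_n$ as in Lemma 5.4, with $\varepsilon=1/(3000n)$;*
- *polymatrix games with bounded degree and at most 14 actions, with some constant $\varepsilon>0$.*

*In particular, if one-way functions exist, each class defeats polynomial-size forecasters even when every day's game has a unique Nash equilibrium.* □

**Corollary 5.7.** *Assume NP ⊄ P/poly. Fix $\Delta\ge4$, $q\ge64$ and a minor-closed class $\mathcal H$ of graphs. Graphical games with at most $q$ actions, on the graphs in $\mathcal H$ of degree at most Δ, are efficiently forecastable if and only if $\mathcal H$ has bounded treewidth.*

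*Proof.* Bounded treewidth suffices by Theorem 4.2(a). Otherwise $\mathcal H$ contains every grid, by the grid minor theorem. Square grids satisfy the hypothesis of Lemma 5.4, so Theorem 5.6 applies. □

By Theorem 4.2(b), the hardness on grids cannot extend to constant ε. By Theorem 4.2(c) and Theorem 5.6, the class of all graphical games with bounded degree and boundedly many actions, for large enough bounds, has polynomial-size forecasters with a polynomial mistake bound if and only if NP ⊆ P/poly.

## 6 Forecasting without One-Way Functions

The sequences of days in Lemma 5.1(a) and (b) need not be easy to generate. We now consider environments that are themselves efficient. For these, one-way functions are the only obstacle.

**Definition 6.1.** *A* samplable environment *consists of two polynomial-time randomized algorithms. The first maps $1^\kappa$ to a secret $s$ of length $L=\mathrm{poly}(\kappa)$, which determines the parameters. The second maps $s$ to a day $(x,p)$. Here $x$ describes a structure and a closure pattern, and $p$ is a correlated equilibrium of the resulting game, written as a PMP. Given $s$, the days are independent. A forecaster sees polynomially many days, followed by the $x$ of one more day.*

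**Theorem 6.2.** *The following are equivalent.*

1. *One-way functions exist.*
2. *There is a samplable environment of congestion games as in Lemma 5.2, in which every polynomial-size forecaster outputs a $1/10$-CE with only negligible probability.*
3. *There are a samplable environment, of games of any kind, and a polynomial $1/\delta$, such that every polynomial-size forecaster fails to output an exact correlated equilibrium with probability at least δ, for all large κ.*

*Proof.* For (1) ⇒ (2), use the games of Lemma 5.1(c), whose construction in Lemma 5.2 takes polynomial time. The secret consists of the signature keys and θ. Each day has a uniformly random designated pattern. The last pattern is new except with negligible probability, so Lemma 5.1(c) applies. The implication (2) ⇒ (3) is immediate.

For (3) ⇒ (1), suppose one-way functions do not exist. Impagliazzo and Luby [18] show that every polynomial-time function $F$ can then be inverted distributionally. That is, for every polynomial $1/\delta$ there is an efficient inverter such that, for infinitely many input lengths, $(F(r),\mathrm{Inv}(F(r)))$ is within statistical distance $\delta/3$ of $(F(r),r)$ for uniform $r$.

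Fix an environment and δ, and let $T\ge3L/\delta$ be a polynomially bounded power of two. Let $F$ use its input as randomness to draw $s$, then $T$ days, then a uniform $t\le T$. It outputs

$$Y=(t,x_1,p_1,\dots,x_{t-1},p_{t-1},x_t).$$

We pad the input so that every large input length corresponds to some κ.

The forecaster draws $t$ and forms $Y$ from the first $t-1$ observed days and the new $x$. Because the days are independent and identically distributed given $s$, this has the right joint distribution with $s$. The forecaster inverts $Y$ and outputs the $p_t$ generated by the recovered randomness.

With a perfect inverter, its output has law $P(\cdot\mid Y)$, the conditional law of $p_t$, and is independent of $s$ given $Y$. Let $\xi(s,Y)$ be the probability that this output is not an equilibrium of the true game. The law $P(\cdot\mid s,Y)$ is supported on such equilibria. Therefore

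$$\mathrm{KL}\big(P(\cdot\mid s,Y)\,\big\|\,P(\cdot\mid Y)\big)\ge\log_2\frac1{1-\xi(s,Y)}\ge\xi(s,Y).$$

Taking expectations and using the chain rule for mutual information,

$$\mathbb E\,\xi\le\frac1T\sum_{t=1}^TI(s;p_t\mid x_{\le t},p_{<t})\le\frac LT\le\frac\delta3 .$$

The actual inverter also sees only $Y$, so using it adds at most $\delta/3$ to the failure probability. The forecaster thus fails with probability less than δ for infinitely many κ, which contradicts (3). □
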